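# An $\alpha$-Potential Approach to Stochastic Linear-Quadratic Games with Hidden Multiplicative Noise: An Exact Criterion and Its Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$-player stochastic linear-quadratic (LQ) differential games with multiplicative noise. Each player uses unconstrained open-loop controls adapted to her own exogenous filtration, and her cost is convex in her own control. We determine when a Nash equilibrium exists for every such information structure and all random inhomogeneous terms. This happens exactly when the game is strongly monotone along deterministic, nonanticipative, possibly nonlinear deviation rules. The equilibrium is then unique, and a duality formula gives the best uniform stability constant $\mu$. If all players observe the multiplicative noise, linear rules adapted to it give an exact criterion. If it may be hidden, deterministic linear rules can underestimate the admissible coupling by a factor proportional to the number of Brownian motions. The convexity modulus $\lambda$ of the $\alpha$-potential function satisfies $\lambda^+\le\mu\le\lambda^++\alpha/2$, where $\alpha$ is taken at unit control radius. For $\lambda>0$, damped repeated minimization of this function converges to the exact equilibrium. Finally, approximating $\mu$ within a small constant multiple of $\alpha$ is NP-hard, even for four players and arbitrarily small $\alpha$.

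## 1. Introduction

In a potential game [11], one optimization problem produces an equilibrium. The $\alpha$-potential framework of Guo, Li and Zhang [5] extends this principle to general dynamic games, with an error $\alpha$. It has since been used for mean field limits [6] and for learning with distributed policies [13]. Hao and Shi [7] treated open-loop LQ games with multiplicative noise. They reduced the minimization of the $\alpha$-potential to a finite-dimensional control problem. When its Riccati equation is solvable and its minimizer is admissible, they obtain an $\alpha$-Nash equilibrium. All their players share one filtration, and they name partial observation as an open direction.

Under partial observation, even the existence of an equilibrium depends on who knows what. We ask which games have an equilibrium whatever the players observe, and how accurately the $\alpha$-potential detects them.

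Monotonicity is the usual sufficient condition. See Rosen [16], Radner [15] and Ui [19] for static problems, and [3] for differential games. The closest converse we know is due to Miyashita and Ui [10]. For static games with linear best responses, they give a numerical range condition that is sufficient for uniqueness under all information structures and an eigenvalue condition that is necessary. The two agree for undirected interactions. Arguments of this kind use Gaussian signals, for which the equilibrium conditions involve only two moments [1, 9, 10]. Multiplicative noise destroys this structure, and we show that it also changes the answer.

- First, we characterize the games that have an equilibrium for every information structure and all inhomogeneous terms (Theorems 3.1 and 3.2). Existence alone forces uniqueness, uniform stability and the convergence of an independent learning scheme. The criterion is a monotonicity inequality along nonanticipative deviation rules.

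- Second, we show that the convexity modulus of the $\alpha$-potential determines the stability constant up to $\alpha/2$ (Theorem 4.1). For exact potential games, uniform convexity of the potential is necessary and sufficient. The Riccati hypothesis of [7] therefore gives exact equilibria under every information structure, with no bound on the controls.

- Third, we show that hidden multiplicative noise is a real obstruction. Deterministic linear rules, which include weighted monotonicity, can miss the admissible coupling strength by an unbounded factor (Theorem 5.1). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test improves the order of the error $\alpha/2$ (Theorem 5.2).

Our separation argument follows the duality approach to correlated and communication equilibria [8, 12]. Linear deviation rules play the role of stability multipliers [21], and [4] contains an operator-theoretic analogue. Throughout, information is exogenous: a player's filtration does not depend on the controls.

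Section 2 describes the model, and Section 3 proves the exact criterion. Section 4 compares it with the $\alpha$-potential. Section 5 contains the two obstructions. Section 6 treats the network game of [5, 7], and Section 7 concludes.

### Notation

For a filtration $\mathbb G$, let $\mathcal H^2(\mathbb G;E)$ be the Hilbert space of square-integrable $\mathbb G$-progressive $E$-valued processes on $[0,T]$. Filtrations are augmented as usual, which does not change these spaces. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ inner products and norms, and also use $\|\cdot\|$ for operator norms. We set $\lambda^+=\max(\lambda,0)$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants.

## 2. Preliminaries

### 2.1. Information structures

A *basis* is a filtered probability space $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ with a $d$-dimensional $\mathbb F$-Brownian motion $W$. The *Wiener basis* is the one generated by $W$, with filtration $\mathbb F^W$.

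An *information structure* is a basis together with filtrations $\mathbb G^1,\dots,\mathbb G^N\subset\mathbb F$. It has *public noise* if $W$ is adapted to every $\mathbb G^i$. The admissible controls are
$$\mathcal U_i=\mathcal H^2(\mathbb G^i;\mathbb R^{k_i}),\qquad \mathcal U=\prod_i\mathcal U_i\subset H:=\mathcal H^2(\mathbb F;\mathbb R^k),\qquad k=\sum_ik_i .$$
The orthogonal projection $\Pi:H\to\mathcal U$ is given by $(\Pi v)_i(t)=\mathbb E[v_i(t)\mid\mathcal G^i_t]$.

The state and the costs are
$$dX=(AX+Bu+b)\,dt+\sum_{h=1}^d(C^hX+D^hu+\sigma^h)\,dW^h+dZ,\qquad X_0=x,$$
$$J_i(u)=\frac12\mathbb E\Big[\int_0^T\!\big(X^\top Q_iX+2X^\top S_iu+u^\top R_iu+2q_i^\top X+2\rho_i^\top u\big)dt+X_T^\top G_iX_T+2g_i^\top X_T\Big].$$
The matrix coefficients are deterministic and bounded, and $Q_i,R_i,G_i$ are symmetric. They constitute *the game*.

The *data* $x,b,\sigma^h,Z,q_i,\rho_i,g_i$ are square-integrable and may be random. The processes among them are $\mathbb F$-progressive, $x$ is $\mathcal F_0$-measurable, and $g_i$ is $\mathcal F_T$-measurable. The martingale $Z$ represents further additive noise, which need not be observed even when $W$ is public.

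### 2.2. Linear derivatives and the $\alpha$-potential

Let $E_i$ embed $\mathbb R^{k_i}$ as the $i$-th block of $\mathbb R^k$. As in [7], define the variational processes by
$$dY^{i,v}=(AY^{i,v}+BE_iv_i)\,dt+\sum_h(C^hY^{i,v}+D^hE_iv_i)\,dW^h,\qquad Y^{i,v}_0=0,$$
and put $\bar Y^v=\sum_iY^{i,v}$. Define an operator $M=(M_{ij})$ on $H$ by
$$\langle Mu,v\rangle=\sum_i\mathbb E\Big[\int_0^T\!\Big((Q_i\bar Y^u+S_iu)^\top Y^{i,v}+(R_iu+S_i^\top\bar Y^u)^\top E_iv_i\Big)dt+(G_i\bar Y^u_T)^\top Y^{i,v}_T\Big].$$
The blocks $M_{ii}$ are self-adjoint. Standard SDE estimates give $\|M\|\le\bar M$ for a constant $\bar M$ independent of the basis.

Since $X^u=X^0+\bar Y^u$, we have
$$\frac{\delta J_i}{\delta u_i}(u;v_i)=\langle(Mu+f)_i,v_i\rangle,$$
where $f\in H$ depends on the data. Every $f\in H$ occurs: take $\rho_i=E_if_i$ and all other data zero.

Pathwise uniqueness for the variational equations gives the following properties of $M$ and of its adjoint $M^*$.

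- **(M1)** $\langle Mu,v\rangle$ depends only on the law of $(W,u,v)$.
- **(M2)** If the Wiener basis is enlarged at time $0$ by an independent variable $\vartheta$, then $M$ acts separately on each section $u(\vartheta,\cdot)$.
- **(M3)** If one of countably many bases is drawn at random at time $0$, then $M$ acts separately on each of them.

Write $M_s=(M+M^*)/2$, $M_a=(M-M^*)/2$ and $M_0=\operatorname{diag}(M_{ii})$. The $\alpha$-potential function of [5, 7] with base point $z$ is
$$\Phi_z(u)=\int_0^1\sum_i\frac{\delta J_i}{\delta u_i}\big(z+t(u-z);u_i-z_i\big)dt=\langle Mz+f,u-z\rangle+\tfrac12\langle M_s(u-z),u-z\rangle .$$
Set
$$\alpha=\max_i\sum_{j\ne i}\ \sup_{\text{bases}}\|M_{ij}-M_{ji}^*\|,\qquad \lambda=\inf_{u\neq0}\frac{\langle Mu,u\rangle}{\|u\|^2},$$
where the infimum is taken on the Wiener basis. On controls with $\|u_i\|\le L$, the function $\Phi_0$ is an $L^2\alpha$-potential, and [7, Section 4.1] bounds $\alpha$ in terms of the coefficients. The Schur test gives
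$$\|M_a\|\le\alpha/2. \tag{2.1}$$

### 2.3. Simple controls

Let $\mathcal S_i$ be the set of left-continuous step functions $(0,T]\to\mathbb Q^{k_i}$ with breakpoints in $T\mathbb Q$. A control $u$ is *simple* if it takes finitely many values in $\prod_i\mathcal S_i$ and its value $\xi_l$ on each interval $(t_l,t_{l+1}]$ of their common grid is $\mathcal F_{t_l}$-measurable. It is *simple admissible* if, moreover, each block $\xi_{i,l}$ is $\mathcal G^i_{t_l}$-measurable. Simple admissible controls are dense in $\mathcal U$.

**Lemma 2.1.** *Let $u$ be simple on some basis. Then $(W,u)$ has the law of $(W,u^\vartheta)$, where $\vartheta$ is independent of $W$ and each section $u^\vartheta$ is simple on the Wiener basis.*

*Proof.* The increments of $W$ after $t_l$ are independent of $\mathcal F_{t_l}$. Hence the conditional law of $\xi_l$ given $(W,\xi_0,\dots,\xi_{l-1})$ depends on $W$ only through $W_{\cdot\wedge t_l}$. Sample the $\xi_l$ successively from these laws, using independent uniform variables $\vartheta=(\vartheta_l)$. ∎

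By (M1), (M2) and density, $M_s\ge\lambda$ on every basis. In the same way, the following standing assumption passes to every basis.

**Assumption 2.1.** On the Wiener basis, $M_{ii}\ge0$ for all $i$. That is, each cost is convex in its player's own control.

Thus $u\in\mathcal U$ is a Nash equilibrium if and only if
$$\Pi(Mu+f)=0. \tag{2.2}$$

## 3. An exact criterion under arbitrary information

Define the *stability margin* of the game by
$$\mu=\inf\frac{\|\Pi Mu\|}{\|u\|},$$
where the infimum runs over all information structures and all $0\neq u\in\mathcal U$. Let $\mu_{\rm pub}\ge\mu$ be the same infimum over the structures with public noise.

**Definition 3.1.** A *deviation rule* is a family of maps $\psi_i:\mathcal S_i\to\mathcal H^2(\mathbb F^W;\mathbb R^{k_i})$ such that $\psi_i(x)=\psi_i(y)$ on $(0,t]$ whenever $x=y$ on $(0,t]$. It is *deterministic* if its values do not depend on $W$. It is *linear* if each $\psi_i$ is $\mathbb Q$-linear.

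For simple $u$, put $\psi(u)_i=\sum_x\mathbf 1_{\{u_i=x\}}\psi_i(x)$. The rule *certifies* a number $c\ge0$ if
$$2\langle Mu,\psi(u)\rangle-\|\psi(u)\|^2\ge c^2\|u\|^2\quad\text{for every simple $u$ on every basis.} \tag{3.1}$$

On $(t_l,t_{l+1}]$, the process $\psi(u)_i$ depends on $u$ only through $\xi_{i,0},\dots,\xi_{i,l}$. So $\psi(u)\in H$. If $u$ is simple admissible, then $\psi(u)\in\mathcal U$ provided that $\psi$ is deterministic or the noise is public.

Inequality (3.1) implies
$$\langle Mu,\psi(u)\rangle\ge\tfrac12c^2\|u\|^2,\qquad \|\psi(u)\|\le2\bar M\|u\| .$$
In particular $\psi(0)=0$. Conversely, if a rule satisfies two bounds of this type with positive constants, then a small multiple of it certifies a positive number. Strong monotonicity corresponds to $\psi_i(x)=x$, and Rosen's weighted version to $\psi_i(x)=w_ix$.

**Lemma 3.1.** *Let $\mathcal D$ be the class of deterministic rules or the class of linear rules, and let $c\ge0$. Suppose that*
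$$\sup_{\psi\in\mathcal D}\sum_a\pi_a\Big(2\langle Mu^a,\psi(u^a)\rangle-\|\psi(u^a)\|^2\Big)\ge c^2\sum_a\pi_a\|u^a\|^2 \tag{3.2}$$
*for every finite family $(u^a)$ of simple controls on the Wiener basis and every probability vector $\pi$ with positive entries. Then some $\psi\in\mathcal D$ certifies $c$.*

*Proof.* Let $I$ be the set of simple controls on the Wiener basis. Identify $\psi$ with $(\psi(u))_{u\in I}\in H^I$, and give $H^I$ the product of the weak topologies. All the identities in Definition 3.1 that define $\mathcal D$ and $\psi(u)$ are linear and weakly closed. Hence $\mathcal D$ is a closed subspace of $H^I$.

For finite $F\subset I$, let $\mathcal V_F\subset H^F$ be the closure of the restriction of $\mathcal D$ to $F$. Consider
$$\mathcal C=\big\{y\in\mathbb R^F:\ \text{some }v\in\mathcal V_F\text{ satisfies }y_u\le2\langle Mu,v_u\rangle-\|v_u\|^2\text{ for all }u\in F\big\}.$$
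This set is convex and stable under decreasing any coordinate. It is also closed, because along a convergent sequence of $y$'s the corresponding $v$'s are bounded, and the right-hand sides are weakly upper semicontinuous. If $(c^2\|u\|^2)_{u\in F}$ lay outside $\mathcal C$, a nonnegative vector would separate it strictly from $\mathcal C$. This contradicts (3.2).

Therefore $\mathcal V_F$ meets $\prod_{u\in F}\mathcal B_u$, where
$$\mathcal B_u=\{v\in H:\ \|v-Mu\|^2\le\|Mu\|^2-c^2\|u\|^2\}.$$
The product $\prod_{u\in I}\mathcal B_u$ is compact. Its closed subsets $\{v:v|_F\in\mathcal V_F\}$ are nonempty and decrease as $F$ grows, so they have a common point. This point lies in $\mathcal D$ and satisfies (3.1) on the Wiener basis. Lemma 2.1, (M1) and (M2) extend (3.1) to every basis. ∎

**Theorem 3.1 (Duality).**

(a) *$\mu$ is the largest number certified by a deterministic rule.*

(b) *$\mu_{\rm pub}$ is the largest number certified by a linear rule.*

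*Proof.* Suppose that $\psi$ certifies $c$, and that $\psi$ is deterministic or the noise is public. For simple admissible $u$ we have $\psi(u)\in\mathcal U$, so
$$c^2\|u\|^2\le2\langle\Pi Mu,\psi(u)\rangle-\|\psi(u)\|^2\le\|\Pi Mu\|^2 .$$
By density, $c\le\mu$ in case (a) and $c\le\mu_{\rm pub}$ in case (b). It remains to verify (3.2). Fix $(u^a)$, $\pi$ and a common grid $(t_l)$.

(a) Enlarge the Wiener basis by an independent label $\vartheta$ with law $\pi$, and let $u=u^\vartheta$. Let player $i$ observe only her own control:
$$\mathcal G^i_t=\sigma(\xi_{i,l}:t_l\le t).$$
Put $v=\Pi Mu$. Define
$$\psi_i(x)(t)=\mathbb E\big[v_i(t)\ \big|\ u_i=x\text{ on }(0,t]\big]$$
when the conditioning event has positive probability, and $\psi_i(x)(t)=0$ otherwise. This is a deterministic rule. Off the grid, the conditioning events of positive probability are the atoms of $\mathcal G^i_t$, so $\psi(u)=v$. By (M2), the sum on the left of (3.2) equals
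$$2\langle Mu,v\rangle-\|v\|^2=\|\Pi Mu\|^2\ge\mu^2\sum_a\pi_a\|u^a\|^2 .$$

(b) Equip the tuples $(v^a)$ with the inner product $\sum_a\pi_a\langle\cdot,\cdot\rangle$. Let $(v^a)$ be the orthogonal projection of $(Mu^a)$ onto the closure of $\{(\psi(u^a))_a:\psi\text{ linear}\}$, and put $e^a=Mu^a-v^a$. The supremum in (3.2) equals $\sum_a\pi_a\|v^a\|^2$.

Enlarge the Wiener basis by independent variables $\gamma_a\sim\mathcal N(0,\pi_a)$. Set
$$u=\sum_a\gamma_au^a,\qquad v=\sum_a\gamma_av^a,\qquad e=\sum_a\gamma_ae^a .$$
Then $Mu=v+e$ by (M2). Let $\xi_{i,l}$ denote the value of $u_i$ on $(t_l,t_{l+1}]$, and take
$$\mathcal G^i_t=\mathcal F^W_t\vee\sigma(\xi_{i,l}:t_l\le t).$$

We claim that $\Pi e=0$. A total subset of $\mathcal U_i$ consists of the processes $\mathbf 1_{(s,t]}\varphi(W_{\cdot\wedge s},\xi)$, where $t_l\le s<t\le t_{l+1}$, $\xi=(\xi_{i,0},\dots,\xi_{i,l})$, and $\varphi$ is bounded with a bounded continuous derivative in $\xi$. Write $\xi=\sum_a\gamma_a\xi^a$, where $\xi^a$ lists the corresponding values of $u_i^a$. Gaussian integration by parts, conditionally on $W$, gives
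$$\mathbb E[\gamma_a\varphi\mid W]=\pi_a\,\Xi\,\xi^a,\qquad \Xi=\mathbb E[\partial_\xi\varphi\mid W].$$
The matrix $\Xi$ is bounded and $\mathcal F^W_s$-measurable. Thus
$$\psi_i(x)=\mathbf 1_{(s,t]}\,\Xi\,\big(x(t_0+),\dots,x(t_l+)\big),\qquad \psi_j=0\quad(j\ne i),$$
is a linear rule, and
$$\langle e_i,\mathbf 1_{(s,t]}\varphi\rangle=\sum_a\pi_a\langle e^a,\psi(u^a)\rangle=0 .$$
This proves the claim. Consequently,
$$\mu_{\rm pub}^2\sum_a\pi_a\|u^a\|^2=\mu_{\rm pub}^2\|u\|^2\le\|\Pi v\|^2\le\sum_a\pi_a\|v^a\|^2 .$$
Lemma 3.1 completes both parts. ∎

**Theorem 3.2 (Well-posedness).** *Under Assumption 2.1, the following are equivalent.*

1. *A Nash equilibrium exists for every information structure and all data.*
2. *A unique Nash equilibrium exists for every information structure and all data.*
3. *$\mu>0$.*
4. *Some deterministic rule certifies a positive number.*

*In this case the equilibrium satisfies $\|u\|\le\|f\|/\mu$. The same statements hold for the structures with public noise, with $\mu_{\rm pub}$ in place of $\mu$ and linear rules in place of deterministic ones.*

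*Proof.* Theorem 3.1 gives (3)⇔(4), and (2)⇒(1) is trivial.

(3)⇒(2). Let $\psi$ certify $c=\mu$. Apply (3.1) to the controls $E_iu_i$, use $\psi_j(0)=0$, and sum over $i$. This shows that (3.1) holds with $M_0$ in place of $M$. By convexity,
$$\psi\text{ certifies $c$ for }(1-t)M_0+tM,\qquad 0\le t\le1. \tag{3.3}$$
So the operators $\Pi((1-t)M_0+tM)$ on $\mathcal U$ are all bounded below by $\mu$. At $t=0$ the operator is self-adjoint, hence invertible. By the method of continuity, $\Pi M$ is invertible on $\mathcal U$, with inverse of norm at most $1/\mu$. Now use (2.2).

(1)⇒(3). In every information structure, $\Pi M:\mathcal U\to\mathcal U$ is onto. Its adjoint $\Pi M^*$ is therefore bounded below. Let $\mu^*$ be the margin of $M^*$.

Suppose that $\mu^*=0$. Choose a sequence of structures whose lower bounds tend to zero. Draw one of them at time $0$, each with positive probability, and reveal the draw to all players. By (M3), $\Pi M^*$ is not bounded below in the resulting structure, which is a contradiction.

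Hence $\mu^*>0$. Theorem 3.1 and the invertibility argument above use only boundedness, (M1), (M2) and the self-adjointness of the diagonal blocks. They therefore apply to $M^*$. So $\Pi M^*$, and with it $\Pi M$, has an inverse of norm at most $1/\mu^*$. Thus $\mu\ge\mu^*>0$.

The proof for public noise is identical. ∎

**Corollary 3.1 (Independent learning).** *If $\mu>0$, there is a deterministic rule $\psi$, depending only on the game, with the following property. In any information structure and for any data, let $u\in\mathcal U$ and $r=\Pi(Mu+f)$. Suppose that each player chooses a simple admissible $\tilde r_i$ with $\|r_i-\tilde r_i\|\le\delta\|r_i\|$, and replaces $u_i$ by $u_i-\bar M^{-2}\psi_i(\tilde r_i)$. Then $\|r\|$ is multiplied by at most*
$$\delta+(1+\delta)\sqrt{1-\mu^2/\bar M^2}.$$
*For small $\delta$, the iterates converge geometrically to the equilibrium.*

*Proof.* Since $\Pi M$ is always invertible, $M^*$ also has margin $\mu$. Let $\psi$ certify $\mu$ for $M^*$. Then
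$$\|\tilde r-\bar M^{-2}\Pi M\psi(\tilde r)\|^2\le\|\tilde r\|^2-\bar M^{-2}\big(2\langle M^*\tilde r,\psi(\tilde r)\rangle-\|\psi(\tilde r)\|^2\big)\le(1-\mu^2/\bar M^2)\|\tilde r\|^2 .$$
The triangle inequality gives the stated factor. The distance from $u$ to the equilibrium is at most $\|r\|/\mu$. ∎

## 4. The $\alpha$-potential test

The rules in Theorem 3.1 come from a compactness argument. The $\alpha$-potential supplies a concrete substitute, whose error is controlled by $\alpha$.

**Theorem 4.1.** *Under Assumption 2.1,*
$$\lambda^+\le\mu\le\mu_{\rm pub}\le\lambda^++\frac\alpha2 .$$
*In particular, if $\alpha=0$, then an equilibrium exists for every information structure and all data if and only if $\lambda>0$.*

*Proof.* For $u\in\mathcal U$ we have $\|\Pi Mu\|\|u\|\ge\langle Mu,u\rangle\ge\lambda\|u\|^2$. This gives the first inequality.

By (2.1), the last inequality follows if some structure with public noise satisfies $\inf\|\Pi M_su\|/\|u\|\le\lambda^+$. If $\lambda\ge0$, the Wiener basis with $\mathbb G^i=\mathbb F^W$ has this property, since $\lambda$ belongs to the spectrum of $M_s$.

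Let $\lambda<0$. On the Wiener basis, consider $M^{(t)}=(1-t)M_0+tM_s$. The bottom of its spectrum is continuous in $t$, nonnegative at $t=0$ and negative at $t=1$. It therefore vanishes at some $t\in[0,1)$. Choose unit vectors $u^n$ with $M^{(t)}u^n\to0$.

We now use correlated signals, in the spirit of the static argument in [10]. Let $(\gamma_i)$ be a centered Gaussian vector, independent of $W$, with unit variances and pairwise correlation $t$. Take $\mathcal G^i_s=\mathcal F^W_s\vee\sigma(\gamma_i)$ and $\tilde u^n_i=\gamma_iu^n_i$. Then $\|\tilde u^n\|=1$. Since $\mathbb E[\gamma_j\mid\gamma_i]=t\gamma_i$ for $j\ne i$, property (M2) gives
$$(\Pi M_s\tilde u^n)_i=\gamma_i\,(M^{(t)}u^n)_i\longrightarrow0 .$$
This proves the last inequality. The final assertion follows from Theorem 3.2. ∎

The next result uses the classical splitting into symmetric and skew parts; compare [20].

**Proposition 4.1.** *Let $\lambda>0$ and $\varrho=\alpha/(2\lambda)$. Fix an information structure and data, with equilibrium $u^*$. For $z\in\mathcal U$, let $\hat u(z)$ minimize $\Phi_z$ over $\mathcal U$.*

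(a) *At $\hat u(0)$, the players' maximal gains from unilateral deviations sum to at most $\alpha^2\|\hat u(0)\|^2/(8\lambda)$.*

(b) *The map $z\mapsto(\varrho^2z+\hat u(z))/(1+\varrho^2)$ multiplies the distance to $u^*$ in the norm $\langle M_s\cdot,\cdot\rangle^{1/2}$ by at most $\varrho/\sqrt{1+\varrho^2}$.*

*Proof.* (a) At $u=\hat u(0)$ we have $\Pi(M_su+f)=0$. Hence $r=\Pi(Mu+f)$ equals $\Pi M_au$. Since $M_{ii}\ge\lambda$, player $i$ gains at most $\|r_i\|^2/(2\lambda)$. Sum over $i$ and use (2.1).

(b) The first-order condition gives $\hat u(z)-u^*=-\mathcal K(z-u^*)$, where $\mathcal K=(\Pi M_s|_{\mathcal U})^{-1}\Pi M_a$. In the inner product $\langle M_s\cdot,\cdot\rangle$, the operator $\mathcal K$ is skew-adjoint with norm at most $\varrho$. So $(\varrho^2-\mathcal K)/(1+\varrho^2)$ has norm at most $\sqrt{\varrho^4+\varrho^2}/(1+\varrho^2)$. ∎

**Remark 4.1.** The form $\frac12\langle Mu,u\rangle$ is the homogeneous cost of the augmented control problem in [7, Section 4.2]. The hypothesis made there is that the Riccati equation has a solution with uniformly positive effective control weight. By completion of squares, this implies $\lambda>0$. Conversely, uniform convexity of the homogeneous cost yields such a solution by [17], where the result is stated for $d=1$. Subtracting $\frac c2I$ from the control weight tests whether $\lambda>c$. Our proofs do not use this remark.

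## 5. Hidden multiplicative noise

Theorem 3.1 provides deterministic rules in general, and linear rules for public noise. We now show that one cannot have both properties at once. The mechanism is that a player's effective cost of acting early depends on how much she will later learn about the noise.

### 5.1. A hedging game

Let $T=3$, $\kappa\in(0,\frac12]$, $\tau\in(0,1]$ and $r=\sqrt{1-\tau^2}$. Fix matrices $\Gamma_1,\dots,\Gamma_d$ with $p$ columns and $\sum_h\Gamma_h^\top\Gamma_h\le I$, and matrices $\Theta_1,\Theta_2\in\mathbb R^{p\times p}$.

Players $i=1,2$ have controls $u_i=(v_i,w_i)$. Players $j=3,4$ have controls $u_j=v_j$. The states start at zero and satisfy
$$dx_j=\mathbf 1_{(0,1]}v_j\,dt\quad(1\le j\le4),\qquad dz_i=\tau\mathbf 1_{(1,2]}\sum_h\Gamma_hx_i\,dW^h-\mathbf 1_{(2,3]}w_i\,dt\quad(i=1,2).$$
Put $\omega=W_2-W_1$ and $\Gamma(\omega)=\sum_h\omega_h\Gamma_h$. The terminal states are
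$$\xi_j=\int_0^1v_j\,dt,\qquad\zeta_i=\tau\Gamma(\omega)\xi_i-\int_2^3w_i\,dt .$$
For $i=1,2$, the costs are
$$J_i=\tfrac12\|u_i\|^2+\mathbb E\big[\tfrac\kappa2|\zeta_i|^2-r\,\xi_i^\top\xi_{i+2}-\tau^2\xi_i^\top\Theta_i\xi_{3-i}\big],$$
$$J_{i+2}=\tfrac12\|u_{i+2}\|^2-r\,\mathbb E[\xi_i^\top\xi_{i+2}].$$
Here $M_{jj}\ge I$ for all $j$. Only the interaction between players 1 and 2 is asymmetric, so
$$\alpha\le\tau^2(\|\Theta_1\|+\|\Theta_2\|). \tag{5.1}$$

**Lemma 5.1.** *Fix any information structure. For $i=1,2$ there exist*

- *a random symmetric $d\times d$ matrix $\Sigma^i$ with $\frac\kappa{1+\kappa}I\le\Sigma^i\le\kappa I$, and*
- *an operator $\hat P_i$ on $L^2(\Omega)$ that is a contraction on $L^2(\Omega;E)$ for every finite-dimensional normed space $E$,*

*with the following property. Put*
$$V_i=\sum_{h,l}\Sigma^i_{hl}\Gamma_h^\top\Gamma_l,\qquad \mathcal R_i=(1+\hat P_iV_i)^{-1}\hat P_i .$$
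*Then $0\le V_i\le\kappa I$, and every $u\in\mathcal U$ satisfies*
$$\|\xi_i-\mathcal R_i\Theta_i\xi_{3-i}\|\lesssim\tau^{-2}\|\Pi Mu\|, \tag{5.2}$$
$$\|u\|\lesssim(1+\|\Theta_1\|+\|\Theta_2\|)(\|\xi_1\|+\|\xi_2\|)+\|\Pi Mu\| . \tag{5.3}$$

*Proof.* Let $\epsilon=\|\Pi Mu\|$. Up to errors of norm at most $\epsilon$, we have
$$\begin{aligned}
v_i(t)&=\mathbb E\big[r\xi_{i+2}+\tau^2\Theta_i\xi_{3-i}-\kappa\tau\Gamma(\omega)^\top\zeta_i\mid\mathcal G^i_t\big]&&\text{on }(0,1],\\
v_{i+2}(t)&=r\,\mathbb E[\xi_i\mid\mathcal G^{i+2}_t]&&\text{on }(0,1],\\
w_i(t)&=\kappa\,\mathbb E[\zeta_i\mid\mathcal G^i_t]&&\text{on }(2,3],
\end{aligned} \tag{5.4}$$
and the controls vanish on the remaining intervals.

Define the positive self-adjoint contractions
$$P_j=\int_0^1\mathbb E[\,\cdot\mid\mathcal G^j_t]\,dt,\qquad\bar P_i=\int_2^3\mathbb E[\,\cdot\mid\mathcal G^i_t]\,dt .$$
The last line of (5.4) gives
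$$\zeta_i=\tau(1+\kappa\bar P_i)^{-1}\Gamma(\omega)\xi_i+O(\epsilon). \tag{5.5}$$
Set
$$\Sigma^i_{hl}=\kappa\,\mathbb E\big[\omega_h(1+\kappa\bar P_i)^{-1}\omega_l\mid\mathcal G^i_1\big].$$
The operator $\bar P_i$ commutes with multiplication by $\mathcal G^i_1$-measurable variables, and $\omega$ is independent of $\mathcal G^i_1$. Testing $(1+\kappa\bar P_i)^{-1}$ on the variables $\mathbf 1_F\,y^\top\omega$, with $F\in\mathcal G^i_1$ and $y\in\mathbb R^d$, gives the symmetry of $\Sigma^i$ and its bounds. The bounds on $V_i$ follow.

The map $\zeta\mapsto\mathbb E[\Gamma(\omega)^\top\zeta\mid\mathcal G^i_1]$ is an $L^2$ contraction, being the adjoint of $\xi\mapsto\Gamma(\omega)\xi$. Since $\xi_i$ is $\mathcal G^i_1$-measurable, (5.5) yields
$$\kappa\,\mathbb E[\Gamma(\omega)^\top\zeta_i\mid\mathcal G^i_1]=\tau V_i\xi_i+O(\epsilon).$$
Together with (5.4) and (5.5), this proves (5.3).

Integrating the first two lines of (5.4), we obtain
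$$(1-r^2P_iP_{i+2})\xi_i=\tau^2P_i(\Theta_i\xi_{3-i}-V_i\xi_i)+O(\epsilon).$$
Let $\hat P_i=\tau^2\sum_{n\ge0}r^{2n}(P_iP_{i+2})^nP_i$. This is an average of products of conditional expectations, so it is a contraction on each $L^2(\Omega;E)$ by Jensen's inequality. The last display becomes
$$\xi_i=\hat P_i(\Theta_i\xi_{3-i}-V_i\xi_i)+O(\tau^{-2}\epsilon).$$
Since $\|\hat P_iV_i\|\le\frac12$, this gives (5.2). ∎

### 5.2. Deterministic linear rules are not enough

The next construction is modeled on the fact that transposition of $d\times d$ matrices has norm $1$ but completely bounded norm $d$ [18].

**Theorem 5.1.** *For each $d\ge10$ there is a family of two-player games with $d$ Brownian motions and $M=M_0+\theta M_1$, where $M_0\ge I$ and $M_1$ is off-diagonal, such that:*

(a) *for $|\theta|<d$, a unique equilibrium exists for every information structure and all data;*

(b) *for $\theta\ge70$, no rule that is both deterministic and linear certifies a positive number.*

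*Proof.* Take $\tau=1$ and $\kappa=\frac12$. Players 3 and 4 are then decoupled, and we delete them. For $\xi=(\xi',\xi'')\in\mathbb R^d\times\mathbb R^d$, let
$$\Gamma(\omega)\xi=\frac{\xi'\omega^\top+\omega\,\xi''^\top}{\sqrt{2d}}\in\mathbb R^{d\times d},\qquad\Theta_1\xi=\Theta_2\xi=(\theta\xi'',0),$$
with the Frobenius norm on $\mathbb R^{d\times d}$. A direct computation gives $\sum_h\Gamma_h^\top\Gamma_h\le\frac{d+1}{2d}I$ and
$$V_i=\frac1{2d}\begin{pmatrix}(\operatorname{tr}\Sigma^i)I&\Sigma^i\\ \Sigma^i&(\operatorname{tr}\Sigma^i)I\end{pmatrix}.$$

(a) Let $\xi=\mathcal R_i(\varphi,0)$, so that $\|\xi\|\le2\|\varphi\|$. The second block of the equation $\xi=\hat P_i((\varphi,0)-V_i\xi)$ gives
$$\|\xi''\|\le\frac1{4d}\|\xi'\|+\frac12\|\xi''\| .$$
Hence $\|\xi''\|\le\|\varphi\|/d$. By (5.2), every $u\in\mathcal U$ therefore satisfies
$$\|\xi_i''\|\le\frac{|\theta|}d\|\xi''_{3-i}\|+O(\|\Pi Mu\|),\qquad i=1,2 .$$
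For $|\theta|<d$, this bounds $\xi_1''$ and $\xi_2''$ by a multiple of $\|\Pi Mu\|$ that does not depend on the information structure. Then (5.2) and (5.3) give $\mu>0$, and Theorem 3.2 applies.

(b) Let $\gamma$ be an $\mathcal F_0$-measurable standard Gaussian vector in $\mathbb R^d$. Put
$$s=\frac{d-5}{29d-1},\qquad y=\Gamma(\omega)(\gamma,s\gamma).$$
Let both players use $v_i=(\gamma,s\gamma)\mathbf 1_{(0,1]}$ and $w_i=\frac16(y+y^\top)\mathbf 1_{(2,3]}$. Then
$$\zeta_i=\frac{c_1\gamma\omega^\top+c_2\,\omega\gamma^\top}{\sqrt{2d}},\qquad c_1=\frac{5-s}6,\quad c_2=\frac{5s-1}6 .$$
Since $\Gamma(\omega)^\top\zeta=(\zeta\omega,\zeta^\top\omega)/\sqrt{2d}$, the $v_i$-component of $Mu$ on $(0,1]$ is
$$\Big(\big(1+\tfrac{c_1d+c_2}{4d}-\theta s\big)\gamma,\ \big(s+\tfrac{c_1+c_2d}{4d}\big)\gamma\Big).$$
The second block vanishes by the choice of $s$. The first vanishes when $\theta$ equals
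$$\theta_d=\frac1s\Big(1+\frac{c_1d+c_2}{4d}\Big),\qquad 0<\theta_d\le\frac{289}5\cdot\frac{29}{24}<70 .$$

At $\theta=\theta_d$, the only remaining part of $(Mu)_i$ is its $w_i$-component on $(2,3]$. This equals $w_i-\frac12\zeta_i=\frac14(y^\top-y)$. Its entries are uncorrelated with those of $\gamma$, because they are odd in $\omega$. They are also uncorrelated with those of $y+y^\top$, as one sees by exchanging $\gamma$ and $\omega$.

Suppose that a deterministic linear rule $\psi$ certifies $c>0$ for some $\theta\ge70$. By the argument for (3.3), it also certifies $c$ for $\theta_d$. On step functions with grid $\{0,1,2,3\}$, it extends to a real-linear map. By approximation, (3.1) then holds for the control $u$ above. But $\psi(u)_i(t)$ is a deterministic linear combination of the entries of $\gamma$ and $y+y^\top$. Hence $\langle Mu,\psi(u)\rangle=0$, which contradicts (3.1). ∎

For $70\le\theta<d$, these games are thus well posed under every information structure. Yet no bounded deterministic weights, constant or time-dependent, make them strongly monotone.

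### 5.3. The order of the error in Theorem 4.1

Let $\operatorname{MC}$ denote the size of a maximum cut of a graph. We use the following result of Berman and Karpinski [2]. There is $\delta\in(0,1)$ such that, given a 3-regular graph and an integer $K$, it is NP-hard to distinguish $\operatorname{MC}\ge K$ from $\operatorname{MC}\le(1-\delta)K$. The passage from cuts to robust nonsingularity follows the idea of Poljak and Rohn [14].

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. For every $\varepsilon>0$ there is $\bar\alpha\in(0,\varepsilon]$ such that it is NP-hard to distinguish*
$$\mu=0\qquad\text{from}\qquad\mu\ge c\,\bar\alpha$$
*among four-player games with rational piecewise constant coefficients, $M_{jj}\ge I$, $\|M\|\le1/c$ and $\alpha\le\bar\alpha$. The dimensions of the state, the controls and the noise are part of the input.*

*Proof.* Fix a rational $\kappa\in(0,\frac12]$ so small that $\chi=(1+2\kappa)/(1-\kappa)^2$ satisfies $\chi^2(1-\delta)<1$. Put
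$$\beta=\frac{\kappa^2}{(1+\kappa)(1+2\kappa)} .$$
Choose a rational point $(r,\tau)$ on the unit circle, with $r,\tau>0$ and $\bar\alpha:=14\tau^2/\beta\le\varepsilon$.

Let the graph have $m$ vertices and Laplacian $\mathsf L$. We may assume $K\ge m/4$, since $\operatorname{MC}\ge m/4$ always holds. We have $\|\mathsf L\|\le6$. Because $\mathsf L\ge0$,
$$\|\mathsf L\|_{\ell^\infty\to\ell^1}=\max_{y\in\{\pm1\}^m}y^\top\mathsf Ly=4\operatorname{MC}.$$

In the hedging game, take $p=d=2m$ and $\Gamma(\omega)=\operatorname{diag}(\omega)$. For $\xi=(\xi^+,\xi^-)\in\mathbb R^m\times\mathbb R^m$, write $\eta=\xi^+-\xi^-$, and let $\bar\eta$ be the mean of the coordinates of $\eta$. Set
$$\Theta_1\xi=\frac{\bar\eta}\beta\,(\mathbf 1,\mathbf 1),\qquad\Theta_2\xi=\frac m{4K\beta}\,(\mathsf L\eta,\mathsf L\eta).$$
Then $\|\Theta_1\|\le2/\beta$ and $\|\Theta_2\|\le12/\beta$. Hence $\|M\|\lesssim1$, and $\alpha\le\bar\alpha$ by (5.1). The game can be written down in polynomial time.

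In Lemma 5.1, the matrix $V_i=\operatorname{diag}(V_i^+,V_i^-)$ is now diagonal, with entries $\Sigma^i_{hh}\in[\frac\kappa{1+\kappa},\kappa]$. Accordingly, $\mathcal R_i=\operatorname{diag}(\mathcal R_i^+,\mathcal R_i^-)$. Put
$$\Delta_i=\beta^{-1}(\mathcal R_i^+-\mathcal R_i^-)=\beta^{-1}\mathcal R_i^+(V_i^--V_i^+)\mathcal R_i^- .$$
Consider the spaces $L^2(\Omega;\ell^1)$, $L^2(\Omega;\ell^2)$ and $L^2(\Omega;\ell^\infty)$. On each of them, $\|\mathcal R_i^\pm\|\le(1-\kappa)^{-1}$ and $\|V_i^--V_i^+\|\le\kappa^2/(1+\kappa)$. Thus $\|\Delta_i\|\le\chi$ on all three.

*Case $\operatorname{MC}\le(1-\delta)K$.* Fix an information structure and $u\in\mathcal U$, and put $\epsilon=\tau^{-2}\|\Pi Mu\|$. By (5.2),
$$\eta_1=\Delta_1(\bar\eta_2\mathbf 1)+O(\epsilon),\qquad\eta_2=\frac m{4K}\Delta_2\mathsf L\eta_1+O(\epsilon), \tag{5.6}$$
with errors measured in $L^2(\Omega;\ell^2)$.

Insert the first equation into the second and average the coordinates. For the main term use $|\bar y|\le|y|_{\ell^1}/m$, and for the errors use $|\bar y|\le|y|_{\ell^2}/\sqrt m$. This gives
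$$\|\bar\eta_2\|\le\chi^2\frac{\operatorname{MC}}K\|\bar\eta_2\|+O(\epsilon/\sqrt m).$$
Therefore $\sqrt m\,\|\bar\eta_2\|\lesssim\epsilon$, that is, $\|\Theta_1\xi_2\|\lesssim\epsilon$. Now (5.2) gives $\|\xi_1\|\lesssim\epsilon$, and then $\|\xi_2\|\lesssim\epsilon$. By (5.3), $\|u\|\lesssim\epsilon$. Hence $\mu\ge c\bar\alpha$ for an absolute constant $c$.

*Case $\operatorname{MC}\ge K$.* Give players 3 and 4 no information. Give player $i\in\{1,2\}$ no information before time 2. At time 2, she receives one noisy Gaussian signal of each $\omega_h$, with independent noises and with correlation $\nu_{ih}\in[0,1]$. Then
$$\Sigma^i_{hh}=\kappa-\frac{\kappa^2\nu_{ih}^2}{1+\kappa}$$
can take any value in $[\frac\kappa{1+\kappa},\kappa]$. On constant vectors, $\mathcal R_i$ acts as $(1+V_i)^{-1}$, whose entries range over an interval of length $\beta$. So $\Delta_i$ can be made to act on constants as any diagonal matrix with entries in $[-1,1]$.

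Let $y\in\{\pm1\}^m$ be a maximum cut, and choose
$$\Delta_1=\operatorname{diag}(y),\qquad\Delta_2=\frac K{\operatorname{MC}}\operatorname{diag}(y).$$
Define the constant vectors $\xi_1=\beta^{-1}\mathcal R_1(\mathbf 1,\mathbf 1)$ and $\xi_2=\mathcal R_2\Theta_2\xi_1$. Then $\eta_1=y$ and $\bar\eta_2=y^\top\mathsf Ly/(4\operatorname{MC})=1$. Hence $(1+V_i)\xi_i=\Theta_i\xi_{3-i}$ for $i=1,2$.

Put $v_i=\xi_i\mathbf 1_{(0,1]}$ and $v_{i+2}=r\xi_i\mathbf 1_{(0,1]}$. Define $\zeta_i$ by (5.5) with no error term, and define $w_i$ by the last line of (5.4), with $w_i=0$ before time 2. Then all of (5.4) holds exactly. So $u\ne0$ and $\Pi Mu=0$, and therefore $\mu=0$. ∎

Consequently, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm estimates $\mu$ within $c\alpha/3$ for all of these games. By Theorem 4.1, the number $\lambda^+$ is always within $\alpha/2$ of $\mu$.

## 6. Application: A network LQ game

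We return to the network game of [5, Section 6] and [7, Section 5], and add multiplicative noise. The scalar states and the costs are
$$dX_i=(a_iX_i+u_i)\,dt+\sum_h(c_i^hX_i+e_i^hu_i+\sigma_i^h)\,dW^h,$$
$$J_i=\mathbb E\Big[\int_0^T\Big(u_i^2+\frac1N\sum_jq_{ij}(X_i-X_j)^2\Big)dt+\gamma_i(X_{i,T}-d_i)^2\Big],$$
with bounded deterministic coefficients and $q_{ij},\gamma_i\ge0$.

**Proposition 6.1.** *For every $T$ and every matrix $(q_{ij})$ with nonnegative entries, there are weights $w_i>0$ such that the game with costs $w_iJ_i$ has $\lambda>0$. Hence the original game has a unique equilibrium under every information structure, and the iteration of Proposition 4.1 for the weighted costs converges to it.*

*Proof.* Let $\tilde Q_{ii}=\frac1N\sum_{j\ne i}q_{ij}$, and let $\tilde Q_{ij}=-q_{ij}/N$ for $j\neq i$. Let $Y_i$ be the variation of $X_i$ generated by $u_i$. Choose $\epsilon>0$ such that $\epsilon\|Y_i\|^2\le\frac12\|u_i\|^2$ for all $i$ and all $u_i$.

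The matrix $\tilde Q+\epsilon I$ has nonpositive off-diagonal entries and positive row sums, so its inverse has nonnegative entries. Put $w=(\tilde Q+\epsilon I)^{-\top}\mathbf 1$, which is positive. Then $\operatorname{diag}(w)(\tilde Q+\epsilon I)$ has nonpositive off-diagonal entries and positive row and column sums. Its symmetric part is therefore positive semidefinite. For the weighted game,
$$\langle Mu,u\rangle\ge2\sum_iw_i\big(\|u_i\|^2+\langle Y_i,(\tilde QY)_i\rangle\big)\ge2\sum_iw_i\big(\|u_i\|^2-\epsilon\|Y_i\|^2\big)\ge\sum_iw_i\|u_i\|^2 .$$
Weighting the costs does not change the equilibria. Theorems 3.2 and 4.1 and Proposition 4.1 give the remaining claims. ∎

The weights are needed. Take $N=2$, $q_{12}=q$, $q_{21}=0$ and $a_i=c_i^h=e_i^h=\gamma_i=0$. The symmetric part of $\tilde Q$ has least eigenvalue $-(\sqrt2-1)q/4$, and integration on $L^2(0,T)$ has norm $2T/\pi$. The unweighted game therefore has
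$$\lambda=2-2(\sqrt2-1)\,qT^2/\pi^2 .$$
For long horizons its $\alpha$-potential is unbounded below, although the game is well posed under every information structure.

## 7. Concluding remarks

For LQ games with multiplicative noise and individually convex costs, existence of equilibria for all exogenous information structures and all data is equivalent to one monotonicity inequality. Linear deviation rules suffice when the multiplicative noise is public, while hidden noise can force deterministic rules to be nonlinear. The $\alpha$-potential locates the stability margin within $\alpha/2$, and improving the order of this error is NP-hard.

We have not treated control constraints or observations that depend on the controls. It also remains open whether the rule in Theorem 3.1(a) can be chosen continuous, and whether the hardness persists when the state dimension is fixed.

## References

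[1] D. Bergemann and S. Morris, Robust predictions in games with incomplete information, *Econometrica*, 81, 1251–1308, 2013.

[2] P. Berman and M. Karpinski, On some tighter inapproximability results, *Proceedings of ICALP*, LNCS 1644, 200–209, 1999.

[3] M. Cirant, J. Jackson and D. F. Redaelli, A non-asymptotic approach to monotone stochastic differential games with many players, arXiv:2505.01526.

[4] A. Devinatz and M. Shinbrot, General Wiener–Hopf operators, *Transactions of the American Mathematical Society*, 145, 467–494, 1969.

[5] X. Guo, X. Li and Y. Zhang, An $\alpha$-potential game framework for $N$-player dynamic games, *SIAM Journal on Control and Optimization*, 63, 2964–3005, 2025.

[6] X. Guo, M. Wang and Y. Zhang, Limit theory for $N$-player $\alpha$-potential games, arXiv:2606.09815.

[7] C. Hao and J. Shi, An $\alpha$-potential game approach to $N$-player stochastic linear-quadratic differential games, arXiv:2608.04386.

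[8] S. Hart and D. Schmeidler, Existence of correlated equilibria, *Mathematics of Operations Research*, 14, 18–25, 1989.

[9] M. Miyashita and T. Ui, LQG information design, arXiv:2312.09479.

[10] M. Miyashita and T. Ui, On the Pettis integral approach to large population games, arXiv:2403.17605.

[11] D. Monderer and L. S. Shapley, Potential games, *Games and Economic Behavior*, 14, 124–143, 1996.

[12] R. B. Myerson, Multistage games with communication, *Econometrica*, 54, 323–358, 1986.

[13] P. Plank and Y. Zhang, Learning distributed equilibria in linear-quadratic stochastic differential games: an $\alpha$-potential approach, arXiv:2602.16555.

[14] S. Poljak and J. Rohn, Checking robust nonsingularity is NP-hard, *Mathematics of Control, Signals, and Systems*, 6, 1–9, 1993.

[15] R. Radner, Team decision problems, *Annals of Mathematical Statistics*, 33, 857–881, 1962.

[16] J. B. Rosen, Existence and uniqueness of equilibrium points for concave $N$-person games, *Econometrica*, 33, 520–534, 1965.

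[17] J. Sun, X. Li and J. Yong, Open-loop and closed-loop solvabilities for stochastic linear quadratic optimal control problems, *SIAM Journal on Control and Optimization*, 54, 2274–2308, 2016.

[18] J. Tomiyama, On the transpose map of matrix algebras, *Proceedings of the American Mathematical Society*, 88, 635–638, 1983.

[19] T. Ui, Bayesian Nash equilibrium and variational inequalities, *Journal of Mathematical Economics*, 63, 139–146, 2016.

[20] O. Widlund, A Lanczos method for a class of nonsymmetric systems of linear equations, *SIAM Journal on Numerical Analysis*, 15, 801–812, 1978.

[21] G. Zames and P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, *SIAM Journal on Control*, 6, 89–108, 1968.
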